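# THE COST OF BOUND CONSTRAINTS IN THE DERIVATIVE-FREE MINIMIZATION OF HIGH-DIMENSIONAL QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to find an approximate Karush–Kuhn–Tucker point of a possibly nonconvex quadratic subject to bounds. Let $n$ be the dimension, $L$ a bound on the Hessian, $D$ a bound on the initial optimality gap, $\varepsilon$ the tolerance on the projected gradient, and $R=LD/\varepsilon^2$. For deterministic methods the answer is $\Theta(nR)$ when $R$ lies between an absolute constant and $n^{1/3}$. Randomized methods need $n^{1-\eta}R$ values, for every fixed $\eta>0$, when $n$ is large and $\log^3 n\le R\le n^{1/100}$. In this range a randomized pattern search, which needs $O(nR)$ values, is therefore nearly optimal. Without bounds, $O(n\sqrt R)$ values suffice. The lower bounds allow exact values and infeasible trial points. They hold for problems with a single, nondegenerate Karush–Kuhn–Tucker point, and they apply equally to the task of naming the constraints active there.

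**Key words.** bound constrained optimization, derivative-free optimization, pattern search, evaluation complexity, lower bounds, identification of active constraints

**AMS subject classifications.** 90C56, 90C60, 90C20, 68Q17

## 1. Introduction.

This paper concerns the number of function evaluations needed to solve, to first order, the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}&\ell\le x\le u,\end{array}\tag{1.1}$$

where $x\in\mathbf R^n$, $\ell<u$, and some of the bounds may be infinite.

Lewis and Torczon [11] showed that pattern search converges for (1.1) as it does without constraints, provided the pattern contains the coordinate directions. They closed by asking whether it also identifies the active constraints, as gradient projection does [4]. Identification results for derivative-free methods have since been obtained in [3, 12]. Evaluation bounds of order $n^2\varepsilon^{-2}$ appear in [3, 8]. For methods that use Hessians, simple constraints do not change the order of the evaluation count [6]. One might conclude that bounds cost nothing, and that a method which models a very smooth objective should have a better guarantee than a search along the coordinate axes.

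We show that in high dimension both conclusions fail, even for quadratics. With $R=LD/\varepsilon^2$, an unconstrained quadratic requires only $O(n\sqrt R)$ values. With bounds, a deterministic method requires a multiple of $nR$ values when $R$ is large and at most $n^{1/3}$. Our main result is that a randomized method requires $n^{1-o(1)}R$ values when $\log^3n\le R\le n^{1/100}$. A randomized coordinate pattern search uses $O(nR)$ values on every objective with a Lipschitz gradient. In this range, then, no use of interpolation, momentum, or random sampling improves its worst case by a fixed power of $n$, however smooth the objective. The difficulty lies in finding the active set. Once that is known, our problems reduce to well-conditioned convex quadratics.

Two recent lines of work come closest. The first concerns unconstrained objectives that are only assumed to have a Lipschitz gradient. Xia and Yuan [20] prove a lower bound of order $nR$ for randomized methods with exact values. Peng, Tang, and Jia [17] prove one for deterministic methods that may also query projections of the gradient, and note that the randomized case of that model is open. Such bounds depend on rapidly varying curvature: with a Lipschitz Hessian and no constraints, $n\varepsilon^{-7/4}$ values suffice up to logarithms [22]. The second line is [23], which shows that under constraints, first-order methods need $\Omega(\varepsilon^{-2})$ calls despite higher-order smoothness. That bound counts gradients and so does not contain the factor $n$. (The rate $\varepsilon^{-7/4}$ in [21] refers to a relaxed test for stationarity near the bounds.) Lower bounds for convex problems, including quadratics, are given in [7]. We know of no earlier bound that gives the product of $n$ and $\varepsilon^{-2}$ for quadratics with simple bounds.

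Our proofs borrow several ideas. Resisting oracles and chains of hidden directions come from [5, 15]. Planting vectors in a Gaussian matrix and truncating a likelihood ratio comes from Simchowitz, El Alaoui, and Recht [18], who count matrix-vector products. Kacham and Woodruff [10] use planted matrices to count rounds of linear measurements. That a weak sparse signal can be easy to verify and hard to find is familiar from sparse principal component analysis [1]. What we add is a quadratic program whose only stationary point lies at the end of a planted chain, and a proof that fully adaptive scalar measurements must traverse that chain at a cost of nearly $n$ per stage.

## 2. Motivation.

We first describe informally how bounds make a quadratic difficult. Consider

$$\frac14\sum_{i=0}^Tz_i-z_0-\frac12\sum_{i=1}^T(z_{i-1}+z_i)^2,\qquad 0\le z_i\le1.\tag{2.1}$$

The derivative in $z_0$ is negative throughout the box, so $z_0=1$ at any stationary point. The derivative in $z_1$ is then negative, so $z_1=1$, and so on. The Hessian has norm at most 4 and the total decrease is $O(T)$. Gradient projection started at the origin discovers the active bounds one at a time. For a small fixed $\varepsilon$, it takes a number of steps proportional to $R$.

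To make this a lower bound we must hide the order of the variables. The usual device, a random rotation, is unavailable because it destroys the box. We could scatter the chain among many idle variables, and against a deterministic method a version of this works. A randomized method, however, can recover a sparse Hessian from a few random probes.

We therefore add a dense Gaussian matrix to the Hessian and make the chain weaker than this noise, so that the power method cannot extract it. Each $z_i$ is replaced by a small random group of variables. The lower bounds on the variables force stationary points to be sparse, and on sparse vectors the effect of the noise can be cancelled. The chain thus still determines the solution.

A last difficulty is the factor $n$. A small group can be located from its predecessor with far fewer than $n$ evaluations. So we connect consecutive groups only through several layers of free variables, shared by all the groups. A method that samples a fraction $\varphi$ of each layer loses a factor of about $\varphi$ in information at every layer. It must therefore read a large part of each layer, and must do so again for every group.

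**Notation.** We write $\Omega$ for the feasible region, $P$ for the projection onto it, $g$ for $\nabla f$, $e_c$ for a coordinate vector, and $\mathbf 1$ for a vector of ones. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Projections on spaces of matrices refer to the Frobenius inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_F$.

## 3. Problems and methods.

### 3.1. The problems.

Let $\mathcal Q(n,L,D)$ be the set of problems (1.1) in which $f$ is quadratic, $\|\nabla^2f\|\le L$, $0\in\Omega$, and $f(0)-\inf_\Omega f\le D$. We use the stationarity measure of [11], scaled by $L$:

$$q(x)=L\big(P(x-g(x)/L)-x\big).$$

A feasible $x$ is *$\varepsilon$-stationary* if $\|q(x)\|\le\varepsilon$.

Rescaling $f$ and $x$ preserves $R=LD/\varepsilon^2$, and increasing $D$ enlarges the class. To prove a lower bound for a given $R$, it therefore suffices to treat any one triple $(L,D,\varepsilon)$ whose ratio is at most $R$.

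We call a problem *regular* if

- it has exactly one Karush–Kuhn–Tucker point $x_*$, which is the global minimizer;
- every bound active at $x_*$ has a nonzero multiplier; and
- the Hessian in the remaining variables is positive definite, with condition number at most 6.

Given its active set, a regular problem can be solved with $O(n)$ evaluations per digit of accuracy.

LEMMA 3.1. *Let $\hat x$ be $\varepsilon$-stationary and let $x=P(\hat x-g(\hat x)/L)$. Then $\|x-\hat x\|\le\varepsilon/L$, and there is a vector $\chi$ such that*

$$\|\chi\|\le2\varepsilon,\qquad (g(x)-\chi)^T(x'-x)\ge0\quad\text{for all }x'\in\Omega.\tag{3.1}$$

*Proof.* Take $\chi=g(x)-g(\hat x)-L(x-\hat x)$ and use the variational inequality for the projection. ∎

Karush–Kuhn–Tucker points satisfy (3.1) with $\chi=0$.

### 3.2. The methods.

A method knows $n,L,D,\varepsilon$, and $\Omega$. A *measurement* is the exact value of a linear functional of the coefficients of $f$. A function value at any point of $\mathbf R^n$ is one measurement. So is a directional derivative, or an entry of the Hessian. Each functional, and the output, may depend measurably on the earlier answers and on a random seed. Computation is unrestricted.

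On a regular problem we say that a method *succeeds* if it returns either an $\varepsilon$-stationary point or the list of bounds active at $x_*$.

### 3.3. Results from probability.

We use four standard facts.

**(F1)** [2, Theorem 5.6]. If $F$ is a $C$-Lipschitz function of independent $\mathcal N(0,1/d)$ variables, then $\Pr(|F-\mathbf EF|>t)\le2\exp(-dt^2/(2C^2))$.

**(F2)** [9]. If $\xi$ has independent entries in $[-1,1]$ with mean zero and $K$ is positive semidefinite, then $\Pr(\xi^TK\xi>2\operatorname{tr}K+3\tau\|K\|)\le e^{-\tau}$.

**(F3)** [19, Theorem 1.1]. Let $M$ be a sum of independent positive semidefinite matrices of order $k$, each of norm at most $b$. If $\|\mathbf EM\|\le\mu$, then $\Pr(\|M\|\ge6\mu)\le k\,2^{-6\mu/b}$.

**(F4)** Suppose an event concerning $(U,V)$ has probability at most $e^{-\tau}$ under the product of the marginal laws. Then its probability under the joint law is at most $(I(U;V)+\log2)/\tau$, where $I$ is mutual information. This follows from the data processing inequality applied to the indicator of the event.

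## 4. Complexity theory.

We begin with deterministic methods, for which the order of the bound is exact.

THEOREM 4.1. *There are absolute constants $c,R_0>0$ with the following property. If $R_0\le R\le n^{1/3}$, then every deterministic method that makes at most $cnR$ measurements fails on some regular problem in $\mathcal Q(n,L,D)$.*

The proof is in section 5.1. Our main result is that randomization helps little.

THEOREM 4.2. *For every $\eta\in(0,1)$ there is an $n_0$ with the following property. Let $n\ge n_0$ and $\log^3n\le R\le n^{1/100}$. For every randomized method that makes at most $n^{1-\eta}R$ measurements, there is a regular problem in $\mathcal Q(n,L,D)$ on which it succeeds with probability at most $\eta$.*

The proof occupies sections 5.2–5.5. For comparison we record upper bounds. They rest on known techniques and are proved in section 6.

PROPOSITION 4.3. *Let $R\ge1$. An $\varepsilon$-stationary point can be found from function values at feasible points as follows:*

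(a) *with probability at least $9/10$ and at most $240nR$ values, by a randomized pattern search, whenever $0\in\Omega$, $g$ is $L$-Lipschitz on $\Omega$, and $f(0)-\inf_\Omega f\le D$;*

(b) *deterministically, with $O(nR)$ values, on $\mathcal Q(n,L,D)$;*

(c) *deterministically, with $O(n\sqrt R)$ values, on the problems in $\mathcal Q(n,L,D)$ that have no finite bounds.*

In particular, the accelerated rate of [22] has no counterpart under bounds.

COROLLARY 4.4. *Let $\delta>0$. No method finds an $\varepsilon$-stationary point of every problem in $\mathcal Q(n,1,1)$ with probability $1/2$, for all $n$ and all small $\varepsilon$, using $n\varepsilon^{-2+\delta}\log^{O(1)}(n/\varepsilon)$ function values.*

*Proof.* Apply Theorem 4.2 with $\varepsilon^{-2}=n^{1/100}$ and $\eta<\min(\delta/200,1/2)$. ∎

## 5. Proof of Theorems 4.1 and 4.2.

### 5.1. Proof of Theorem 4.1.

Let $d=\lfloor n/2\rfloor$, $m=\lfloor d/4\rfloor$, and $T=\lfloor c_*R\rfloor$. We choose the absolute constant $c_*$ so small that

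$$15\,T^{3/2}d^{-1/2}\le10^{-3},\qquad 480000\,T\le R,\tag{5.1}$$

and put $R_0=1/c_*$. For $z\in[0,1]^d$, $y\in\mathbf R^d$, and $A\in\mathbf R^{d\times d}$, let

$$f(z,y)=\tfrac12\|y\|^2-y^TAz+\tfrac14\mathbf 1^Tz-z_1.$$

If $n$ is odd, the remaining variable is free and contributes half its square. Apart from known terms, a measurement is $\langle X,A\rangle$ for some matrix $X$. We show that $Tm$ measurements do not suffice.

*The adversary.* Divide the measurements into $T$ rounds of length $m$. Let $\Pi_i$ project onto the span of the matrices used in the first $i$ rounds. Start with $\Pi_0=0$, $A_0=0$, and $c_0=1$. Answer round $i$ according to $A_{i-1}$, and then construct $A_i$ as follows.

The numbers $\sum_b\|\Pi_i(e_be_c^T)\|_F^2$, $1\le c\le d$, add up to $\operatorname{rank}\Pi_i\le Td/4$. Hence this number is at most $T$ for at least $d/2$ indices $c$ outside $\{c_0,\dots,c_{i-1}\}$. Let $c_i$ be any one of them.

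The vectors $w$ orthogonal to $w_1,\dots,w_{i-1}$ and satisfying $(\Pi_i-\Pi_{i-1})(we_{c_{i-1}}^T)=0$ form a subspace of dimension at least $d-T-m\ge d/2$. The positive semidefinite form

$$w\mapsto\|\Pi_{i-1}(we_{c_{i-1}}^T)\|_F^2+\|\Pi_i(we_{c_i}^T)\|_F^2$$

has trace at most $2T$. It is therefore at most $4T/d$ at some unit vector $w_i$ in that subspace. Put

$$S_i=w_i(e_{c_{i-1}}+e_{c_i})^T,\qquad E_i=\Pi_iS_i,\qquad A_i=A_{i-1}+S_i-E_i.$$

Then $\|E_i\|_F^2\le8T/d$. We choose the sign of $w_i$ so that $\langle E_i,E_1+\dots+E_{i-1}\rangle\le0$.

Since $\Pi_i(A_i-A_{i-1})=0$, the matrix $A=A_T$ is consistent with every answer. With $S=\sum_iS_i$ we have $\|A-S\|_F^2\le8T^2/d$ and

$$\|Sz\|^2=\sum_{i=1}^T(z_{c_{i-1}}+z_{c_i})^2.$$

Thus $\|S\|\le2$, $\|A\|\le3$, and $\zeta:=\|A^TA-S^TS\|\le15T/\sqrt d$. The Hessian of $f$ has norm at most 4. Since $\|z\|^2\le\|z\|_1$ on the box,

$$\min_yf(z,y)\ge-2T-\tfrac12\zeta\|z\|_1+\tfrac14\|z\|_1-1\ge-3T.$$

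We take $L=4$, $D=3T$, and $\varepsilon=1/200$. By (5.1) the ratio of this triple is at most $R$.

*The stationary points.* Suppose $(z,y)$ satisfies (3.1). Then $y=Az+\chi_y$, and so

$$g_z-\chi_z=\tfrac14\mathbf 1-e_1-S^TSz+v,\qquad\|v\|\le\zeta\|z\|+0.04.\tag{5.2}$$

Taking $x'=(0,y)$ in (3.1) gives $\frac14\|z\|_1\le1+4T+\zeta\|z\|^2+0.04\|z\|$. Hence $\|z\|^2\le\|z\|_1\le25T$, and (5.1) yields $\|v\|<1/8$.

Component $c_0$ of (5.2) is now negative, so $z_{c_0}=1$. If $z_{c_{i-1}}=1$, then component $c_i$ is negative, so $z_{c_i}=1$. Every other component exceeds $1/8$, so the other entries of $z$ vanish. The minimum of $f$ is attained, and the case $\chi=0$ shows that the problem is regular.

By Lemma 3.1, rounding the $z$-part of an $\varepsilon$-stationary point gives the set $\{c_0,\dots,c_T\}$. So does a correct list of active bounds. But the output is determined before $c_T$ is chosen. If the output yields a set of $T+1$ indices, we choose $c_T$ outside that set. Otherwise the output is already wrong. ∎

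### 5.2. A random family of problems.

Fix an even integer $r\ge2+2/\eta$ and set

$$d=\lfloor n/r\rfloor,\quad\omega=d^{1/100},\quad T=\lfloor R/\log^3n\rfloor,\quad J=rT,\quad\rho=\omega^{-4},\quad N=\rho d,\quad\gamma=\log^2d.$$

For large $n$ we have $1\le T\le\omega$.

The letter $C$ denotes constants that depend only on $r$. We use a constant $\lambda\le1/320$, small in terms of $r$, and a constant $p$, small in terms of $r$ and $\lambda$. The symbols $O$ and $o$ refer to $d\to\infty$ with $r,\lambda,p$ fixed, uniformly in $T$ and in the method.

Divide $rd$ of the variables into *layers* $0,\dots,r-1$ of size $d$. Write $x=(z,y)$, where $z$ is layer 0. The constraints are

$$0\le z_c\le N^{-1/2},$$

and $y$ is free. Each leftover variable is free and contributes five times its square; we ignore these variables. A vector in one layer is identified with its extension by zero.

We draw *nodes* $w_0,\dots,w_J$, with $w_j$ in layer $j\bmod r$.

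- If $r\nmid j$, the node is *dense*. Its entries are $\xi_{jc}/\sqrt d$, where the $\xi_{jc}$ are uniform signs.
- If $r\mid j$, the node is *sparse*. Its entries are $\delta_{jc}\xi_{jc}/\sqrt N$. Here $\delta_{jc}$ is Bernoulli with mean $\rho$, and $\xi_{jc}$ equals $1-p$ with probability $p$ and $-p$ otherwise.

All these *hidden variables* are independent. Every $\xi_{jc}$ has mean zero and lies in $[-1,1]$. For sparse $j$, let $B_j=\{c:\delta_{jc}=1\}$ and $B_j^+=\{c\in B_j:\xi_{jc}>0\}$. Let $B^+=\bigcup_jB_j^+$, and let $z_*$ be $N^{-1/2}$ times the indicator of $B^+$.

Let $\mathcal M$ be the space of matrices whose only nonzero blocks map each layer to the next, cyclically. Draw $G\in\mathcal M$ with independent $\mathcal N(0,1/d)$ entries, independently of the nodes, and put

$$S=\lambda\sum_{j=0}^{J-1}w_{j+1}w_j^T,\qquad A=G+S.$$

The objective is

$$f(x)=5\|y\|^2-x^TAx+\frac{\kappa_0}2\|z\|^2+\frac{p^2}{\sqrt N}\mathbf 1^Tz+\frac\gamma{2d}(\mathbf 1^Tz)^2-\lambda p\,w_0^Tx.\tag{5.3}$$

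The deterministic constant $\kappa_0$ cancels the mean effect of the noise. To define it, project each block of $G$ onto the set of matrices of spectral norm at most 3. Call the result $\bar G$, let $H=\bar G+\bar G^T$, and set

$$\Phi=[\,H_{yz}\ \ I\,]^T(10I-H_{yy})^{-1}[\,H_{yz}\ \ I\,].$$

The law of $\Phi$ is invariant under separate orthogonal transformations of the layers. Hence

$$\mathbf E\Phi=\operatorname{diag}(\kappa_0I,\dots,\kappa_{r-1}I).$$

Since $\|H\|\le6$, we have $0\le\kappa_0\le9$ and $1/16\le\kappa_j\le1/4$ for $0<j<r$. We read the index of $\kappa_j$ modulo $r$.

Let $\Xi=\Phi-\mathbf E\Phi$ and $\beta=d^{-1/2}\log d$. For $z$ in layer 0, define

$$\mu(z)=\|z\|_1/\sqrt N,\qquad Z(\mu)=\{z:\|z\|_\infty\le N^{-1/2},\ \mu(z)\le\mu\}.$$

Note that $\|z\|^2\le\mu$ on $Z(\mu)$.

LEMMA 5.1. *With probability $1-o(1)$ the following hold.*

(i) *$\bar G=G$.*

(ii) *For distinct sparse $j,j'$, we have $|B_j|=(1+o(1))N$, $|B_j^+|=(1+o(1))pN$, and $|B_j\cap B_{j'}|\le2\rho N$. No coordinate lies in more than 40 of the $B_j$. Distinct dense nodes satisfy $|w_j^Tw_{j'}|\le\beta$. The matrix $[w_0\cdots w_J]$ has norm at most $\sqrt2$.*

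(iii) *$|v^T\Xi v'|\le\beta\|v\|\|v'\|$ whenever each of $v,v'$ is a coordinate vector, a dense node, or $z_*$.*

(iv) *For all $\mu>0$ and $v,z\in Z(\mu)$,*
$$|v^T\Xi z|\le C\mu^{3/2}\sqrt{\rho\log d}.$$
*For all $\mu\ge1$, $z\in Z(\mu)$, and $b$ in the span of the dense nodes,*
$$|z^T\Xi b|\le C\mu\sqrt{\rho\log d}\,\|b\|.$$

*Proof.* Each block of $G$ has expected norm at most 2, so (i) follows from (F1).

In (ii), the sizes and inner products follow from the Chernoff and Hoeffding bounds. The multiplicity bound fails with probability at most $d((T+1)\rho)^{41}=o(1)$. The norm bound is Gershgorin's theorem for the Gram matrix.

Now condition on the nodes. The map $G\mapsto\bar G$ is nonexpansive in the Frobenius norm, so $v^T\Phi v'$ is a $C\|v\|\|v'\|$-Lipschitz function of $G$. By (F1),

$$\Pr\big(|v^T\Xi v'|>t\|v\|\|v'\|\big)\le2e^{-dt^2/C}.\tag{5.4}$$

A union bound gives (iii).

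For (iv), let $\mu\ge1/N$ and $\nu=\min(d,\lceil\mu N\rceil)$. The set $Z(\mu)$ lies in the convex hull of the vectors with at most $\nu$ nonzero entries, each equal to $\pm N^{-1/2}$. There are at most $(2d+1)^\nu$ such vectors, of norm at most $\sqrt{\nu/N}$. Apply (5.4) with $t=C\sqrt{\nu\log d/d}$ to all pairs of them, for every $\nu$. This proves the first bound for $\mu\ge1/N$, and smaller $\mu$ follow by scaling. For the second bound, pair the same vectors with a $\frac12$-net of the unit sphere in the span of the dense nodes. The net has at most $5^J\le5^\nu$ points. ∎

### 5.3. The stationary points.

The next result says that a successful output must be correlated with the last node.

PROPOSITION 5.2. *Let $L=2\gamma$, $D=CT$, and $\varepsilon=p^4$. For large $d$, on the event of Lemma 5.1, problem (5.3) is regular and belongs to $\mathcal Q(n,L,D)$. Its solution has $z=z_*$, and every $\varepsilon$-stationary point $\hat x$ satisfies $w_J^T\hat x\ge p/4$.*

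*Proof.* We have $\|S\|\le2\lambda$ and $\|A+A^T\|\le7$. Hence $\|\nabla^2f\|\le2\gamma$, and the Hessian in $y$ has spectrum in $[3,17]$. In particular, the minimum of $f$ is attained.

Let $x=(z,y)$ satisfy (3.1), and put $\mu=\max(1,\mu(z))$. Define

$$s_j=w_j^Tx,\qquad s_{-1}=p,\qquad s_{J+1}=0,\qquad h_j=s_{j-1}+s_{j+1},\qquad b=\lambda\sum_{j\text{ dense}}h_jw_j.$$

Since $y$ is free, $g_y=\chi_y$. This gives $\|y\|\le C(\|z\|+1)$, and therefore

$$\|x\|+\|b\|\le C\sqrt\mu,\qquad\sum_j|h_j|\le C\sqrt{T\mu}.\tag{5.5}$$

The equation $g_y=\chi_y$ reads $(10I-H_{yy})y=H_{yz}z+b+\chi_y$. Thus

$$(H_{zy}y,\ y)=\Phi\,(z,\ b+\chi_y).\tag{5.6}$$

When we substitute (5.6) into $g_z$, the terms $\kappa_0z$ cancel. For each coordinate $c$ of layer 0 we obtain

$$(g-\chi)_c=\frac{F_c+\gamma\rho\,\mu(z)}{\sqrt N}-[\Xi(z+b)]_c+\chi'_c,\qquad F_c=p^2-\lambda\sum_{j:\,c\in B_j}h_j\xi_{jc},\tag{5.7}$$

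where $\|\chi'\|\le C\|\chi\|$.

*Step 1: $z$ has small mass.* By Lemma 5.1(ii) and the bounds on $z$, we have $|s_j|\le2p$ for sparse $j$. Take $x'=(0,y)$ in (3.1). If $\mu(z)\ge1$, then (5.5), (5.7), and Lemma 5.1(iv) give

$$p^2\mu+\gamma\rho\mu^2\le C\sqrt{T\mu}+C\mu^{3/2}\sqrt{\rho\log d}.$$

Because $\gamma=\log^2d$, the last term is at most $\frac12p^2\mu+\gamma\rho\mu^2$ for large $d$. Hence $\mu=O(T)$.

Now $T^{3/2}\sqrt{\rho\log d}$ and $\gamma\rho T^2$ are both $o(1)$. For $v\in Z(O(T))$, (5.7) therefore gives

$$\Big|v^T(g-\chi)-N^{-1/2}\sum_cv_cF_c\Big|\le Cp^4\sqrt{\mu(v)}+o(1).\tag{5.8}$$

Similarly, multiplying (5.6) by a dense node and using Lemma 5.1(ii)–(iv) gives

$$|s_j-\lambda\kappa_j(s_{j-1}+s_{j+1})|\le Cp^4\qquad(j\text{ dense}).\tag{5.9}$$

Applying (5.9) at a dense $j$ with largest $|s_j|$ shows that $|s_j|\le2p$ for all $j$. Thus $|h_j|\le4p$.

*Step 2: little mass lies outside $B^+$.* If $c\notin B^+$, every $\xi_{jc}$ occurring in $F_c$ equals $-p$. Hence

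$$F_c\ge p^2-160\lambda p^2\ge p^2/2\qquad(c\notin B^+).\tag{5.10}$$

Let $v$ be the part of $z$ outside $B^+$ and take $x'=x-v$ in (3.1). By (5.8) and (5.10), $\mu(v)\le Cp^4$.

At most $2T\rho N=o(N)$ coordinates of $B_j\setminus B_j^+$ belong to $B^+$. Consequently,

$$s_j\ge(1-p)\,\mu\big(z|_{B_j^+}\big)-Cp^4\qquad(j\text{ sparse}).\tag{5.11}$$

Applying (5.9) at a dense $j$ with smallest $s_j$ now shows that $s_j\ge-Cp^4$ for all $j$. Using (5.9) once more,

$$s_j\ge(\lambda/16)\,s_{j-1}-Cp^4\qquad(j\text{ dense}).\tag{5.12}$$

*Step 3: the chain propagates.* We prove by induction that $s_j\ge p/2$ for every sparse $j$. For $j=0$ we have $s_{-1}=p$. For $j>0$ we have $s_{j-r}\ge p/2$, and we apply (5.12) $r-1$ times. In both cases $h_j\ge(\lambda/16)^rp$, provided $p$ is small.

Every product $h_{j'}\xi_{j'c}$ occurring in $F_c$ is at least $-4p^2$. Hence, again for small $p$,

$$F_c\le\tfrac32p^2-\lambda(1-p)(\lambda/16)^rp\le-p^2\qquad(c\in B_j^+).\tag{5.13}$$

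Let $v$ be the part of $z_*-z$ on $B_j^+$ and take $x'=x+v$ in (3.1). By (5.8), $\mu(v)\le Cp^4$. Since $|B_j^+|=(1+o(1))pN$, (5.11) gives $s_j\ge p/2$.

In particular $s_J\ge p/2$. By Lemma 3.1, $w_J^T\hat x\ge p/4$ at every $\varepsilon$-stationary point $\hat x$.

*Step 4: regularity.* Let $\chi=0$ and $v=z-z_*$. By (5.5) and Lemma 5.1(iii), the entries of $\Xi(z_*+b)$ are $O(\beta T)=o(N^{-1/2})$. So (5.7) becomes

$$g_c=N^{-1/2}(F_c+o(1))-[\Xi v]_c.$$

Take $x'=(z_*,y)$ in (3.1). By (5.10), (5.13), and Lemma 5.1(iv),

$$0\ge v^Tg\ge\big(p^2/2-o(1)\big)\mu(v)-C\mu(v)^{3/2}\sqrt{\rho\log d}.$$

Since $\mu(v)=O(T)$, this forces $v=0$. The equation $g_y=0$ then determines $y$, and every multiplier has magnitude at least $p^2/(4\sqrt N)$. Finally, $\|x_*\|^2\le CT$, so (5.3) gives $f(x_*)\ge-CT$. ∎

### 5.4. What the measurements reveal.

Put

$$\varphi=d^{-\eta/2},\qquad m=\lfloor\varphi d\rfloor,\qquad k=Tm,\qquad\theta=\omega^{30}.$$

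Consider a method that makes $k$ measurements. Fix its seed and tell it $w_0$. Every measurement of (5.3) then amounts to $\langle X,A\rangle$ for some $X\in\mathcal M$. After orthogonalizing, and replacing redundant measurements by new ones, we may assume that $X_1,\dots,X_k$ are orthonormal.

Let $Y_t=\sqrt d\,\langle X_t,A\rangle$. The law of $G$ is rotation invariant in $\mathcal M$. So, given the hidden variables and the earlier answers, $Y_t$ is normal with mean $\sqrt d\,\langle X_t,S\rangle$ and variance 1.

Let $\Pi_t$ project onto the span of $X_1,\dots,X_t$. It is determined by $w_0$ and $Y_1,\dots,Y_{t-1}$. We measure progress on the part of the chain beyond node $j$ by

$$Q_j(t)=d\,\|\Pi_tS_j\|_F^2,\qquad S_j=\lambda\sum_{j'=j}^{J-1}w_{j'+1}w_{j'}^T.$$

While $Q_j$ is small, the later nodes behave as if they were independent of the method.

LEMMA 5.3. *Fix $0\le j<J$, $t\le k$, and $\tau>0$. Let $\xi$ be the vector formed by a fixed collection of the variables $\xi_{j'c}$ with $j'>j$. Let $K$ be a positive semidefinite matrix determined by $Y_1,\dots,Y_t$ and the hidden variables other than $\xi$. Then*

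$$\Pr\Big(Q_j(t)\le\tau\ \text{ and }\ \xi^TK\xi>9(\operatorname{tr}K+\tau\|K\|)\Big)\le e^{-\tau}.$$

*Proof.* Let $\Pr_0$ be the law of the hidden variables and the first $t$ answers when the method is run on $A-S_j$. Under $\Pr_0$, $\xi$ is independent of $K$. By (F2), the second inequality in the statement has $\Pr_0$-probability at most $e^{-3\tau}$.

The density of $\Pr$ with respect to $\Pr_0$ is $\exp(M-Q/2)$, where $Q=Q_j(t)$ and

$$M=\sum_{a\le t}\sqrt d\,\langle X_a,S_j\rangle\big(Y_a-\sqrt d\,\langle X_a,S-S_j\rangle\big).$$

Under $\Pr_0$ the terms in parentheses are successively standard normal, so $\mathbf E_0\exp(2M-2Q)=1$. The squared density is $e^Q\exp(2M-2Q)$, and its integral over $\{Q\le\tau\}$ is therefore at most $e^\tau$. The Cauchy–Schwarz inequality gives the bound $(e^\tau e^{-3\tau})^{1/2}$. ∎

Lemma 5.3 alone does not control the sparse nodes. A method that concentrated its measurements on a support $B_j$ would gain a factor $1/\rho$. We show next that this does not happen. The reason is that the $\xi_{jc}$ have mean zero, so weak observations carry only second-order information about the $\delta_{jc}$.

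For even $j\ge2$ and a coordinate $c$ in the layer of $w_j$, let

$$V_{jc}=e_cw_{j-1}^T+w_{j+1}e_c^T,\qquad w_{J+1}=0.$$

These matrices involve only odd nodes, which are dense. For $1\le i\le T$,

$$S_{ri-1}=\lambda\sum_{\text{even }j\ge ri}\ \sum_c(w_j)_c\,V_{jc}.\tag{5.14}$$

If the matrix of dense nodes has norm at most $\sqrt2$, then for all coefficients $u_{jc}$,

$$\Big\|\sum u_{jc}V_{jc}\Big\|_F^2\le9\sum u_{jc}^2.\tag{5.15}$$

Fix $i$. A *site* is a pair $\alpha=(j,c)$ with $j\ge ri$ sparse and $c$ in layer 0. Let

$$\Gamma_\alpha(t)=\rho^{-1}\|\Pi_tV_\alpha\|_F^2,\qquad\sigma_i=\max\Big\{t\le k:\ \sum_\alpha\min(1,\Gamma_\alpha(t))^2\le\omega^7\Big\}.$$

Call $\Pi_t$ *$i$-spread* if, after deleting at most $\omega^{25}$ sites, the Gram matrix of the family $\{\rho^{-1/2}\delta_\alpha\Pi_tV_\alpha\}$ has norm at most 54. If $\Pi_t$ is $i$-spread, so are all earlier projections.

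LEMMA 5.4. *With probability $1-o(1)$, $\Pi_{\sigma_i}$ is $i$-spread for every $1\le i\le T$.*

*Proof.* Fix $i$. Condition on all dense nodes and on the sparse nodes before $ri$. By Lemma 5.1 we may assume (5.15).

Write $\sigma=\sigma_i$ and $\mathbf Y=(Y_1,\dots,Y_\sigma)$. The event $\{\sigma\ge t\}$ is determined by $Y_1,\dots,Y_{t-1}$, so $\sigma$ is a stopping time for the answers. Up to a known term,

$$Y_a=\sum_\alpha\psi_{\alpha a}\delta_\alpha\xi_\alpha+\zeta_a,\qquad\psi_{\alpha a}=\lambda\rho^{-1/2}\langle X_a,V_\alpha\rangle,$$

where the $\zeta_a$ are independent standard normal variables.

*The information in $\mathbf Y$ about $\delta=(\delta_\alpha)$.* The sites are independent, so the chain rule gives

$$I(\delta;\mathbf Y)\le\sum_\alpha I\big(\delta_\alpha;\mathbf Y\mid(\delta_{\alpha'},\xi_{\alpha'})_{\alpha'\ne\alpha}\big).\tag{5.16}$$

Fix $\alpha$ and put

$$v=\sum_{a\le\sigma}\psi_{\alpha a}^2=\lambda^2\Gamma_\alpha(\sigma),\qquad M=\sum_{a\le\sigma}\psi_{\alpha a}\zeta_a,\qquad h=M+v\,\delta_\alpha\xi_\alpha.$$

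Given $\mathbf Y$ and the other sites, Bayes' rule multiplies the prior odds of $\delta_\alpha=1$ by

$$\mathcal L=\mathbf E_{\xi'}\exp(\xi'h-\xi'^2v/2),$$

where $\xi'$ is an independent copy of $\xi_\alpha$. Since $\mathbf E\xi'=0$ and $|\xi'|\le1$, we have $|\mathcal L-1|\le C(h^2+v)$ whenever $h^2+v\le1$.

The relative entropy of the posterior law of $\delta_\alpha$ with respect to its prior is at most $\log(1/\rho)$. It is also at most their chi-square divergence, which is at most $(\mathcal L-1)^2$. The term of (5.16) indexed by $\alpha$ is therefore at most

$$C\log d\ \ \mathbf E\min(1,h^2+v)^2.$$

The exponential martingale gives $\Pr(M^2>20u\log d,\ v\le u)\le2d^{-10}$ for each $u>0$. Apply this to the powers of 2 between $1/(2d)$ and 1. Except with probability $d^{-9}$, we obtain

$$\min(1,h^2+v)\le C\log d\,\big(\min(1,v)+1/d\big).$$

There are at most $Td$ sites. Summing over them and using the definition of $\sigma$,

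$$I(\delta;\mathbf Y)\le C\omega^7\log^3d.\tag{5.17}$$

*An independent support.* Suppose now that $\delta$ is drawn independently of $\mathbf Y$. Delete the sites with $\Gamma_\alpha(\sigma)>\omega^{-9}$. There are at most $\omega^{25}$ of them. For the remaining sites consider the operators

$$\rho^{-1}\delta_\alpha\,(\Pi_\sigma V_\alpha)\otimes(\Pi_\sigma V_\alpha)$$

on the range of $\Pi_\sigma$. Given $\mathbf Y$, they are independent and have norm at most $\omega^{-9}$. By (5.15) their expected sum has norm at most 9. Their sum has the same norm as the Gram matrix in the definition of $i$-spread. By (F3), $\Pi_\sigma$ fails to be $i$-spread with probability at most $\exp(-\omega^9)$.

By (F4) and (5.17), the probability of failure under the true law is at most $C\omega^{-2}\log^3d$. Summing over $i\le T\le\omega$ completes the proof. ∎

We can now show that the method advances by at most one sparse node in every $m$ measurements.

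PROPOSITION 5.5. *If $\lambda$ is small enough in terms of $r$, then with probability $1-o(1)$,*

$$Q_{ri-1}(im)\le\theta\qquad\text{for }i=1,\dots,T.$$

*Proof.* We shall apply Lemma 5.3 to a list of quadratic forms whose length is polynomial in $d$, always with $\tau\ge\theta$. We may therefore assume that none of the exceptional events occurs. We also assume the conclusions of Lemmas 5.1 and 5.4. The rest of the argument is deterministic.

Let

$$U_j(t)=d\lambda^2\|\Pi_t(w_{j+1}w_j^T)\|_F^2,\qquad\theta_l=\max(\theta,\varphi^ld).$$

By the choice of $r$, $\theta_{r-2}=\theta$. Writing $j_0=r(i-1)$, we prove that for all $t\le im$,

$$U_{j_0+l}(t)\le\theta_l\quad(0\le l\le r-2),\qquad Q_{ri-1}(t)\le\theta.\tag{5.18}$$

We use induction on $i$ and, for each $i$, induction on $t$. The case $t=0$ is trivial. If (5.18) holds at $t-1$, the triangle inequality gives

$$Q_{j_0+l}(t-1)\le r^2\theta_l\qquad(0\le l\le r-2).\tag{5.19}$$

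*Step 1: the links before node $ri-1$.* The case $l=0$ is immediate, since $U_{j_0}\le2\lambda^2d$. Let $1\le l\le r-2$ and $j=j_0+l$, so that $w_j$ and $w_{j+1}$ are dense. Split the sum $\sum_{a\le t}\|X_aw_j\|^2$ at $t_0=\min(t,(i-1)m)$. Both parts are quadratic forms in the signs of $w_j$.

The part with $a>t_0$ has trace, and hence norm, at most $m/d\le\varphi$. By Lemma 5.3 with index $j-1$ and by (5.19), it is at most $C\varphi\theta_{l-1}\le C\theta_l$.

The part with $a\le t_0$ is empty if $i=1$. Otherwise it has trace at most $k/d\le T$. Its norm is at most 1, because for a unit vector $v$ in one layer, Bessel's inequality gives

$$\sum_a\|X_av\|^2=\sum_c\sum_a\langle X_a,e_cv^T\rangle^2\le d,$$

where $c$ runs over the next layer. The induction on $i$ gives $Q_{j_0-1}(t_0)\le\theta$. By Lemma 5.3 with index $j_0-1$, this part is at most $C\theta$.

Now $U_j(t)$ is a quadratic form in the signs of $w_{j+1}$, with matrix

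$$\lambda^2\sum_{a\le t}(X_aw_j)(X_aw_j)^T.$$

We have just bounded its trace by $C\lambda^2\theta_l$. Its norm is at most $\lambda^2$, by Bessel's inequality. Lemma 5.3 with index $j$ gives $U_j(t)\le C\lambda^2\theta_l\le\theta_l$.

In the remaining steps we use Lemma 5.3 with index $ri-2$, time $t-1$, and $\tau=r^2\theta$. This is permitted by (5.19), and it covers all nodes from $ri-1$ onward.

*Step 2: $\Pi_t$ is $i$-spread.* Let

$$\Lambda_c=\sum_{a\le t}\big(\|X_ae_c\|^2+\|X_a^Te_c\|^2\big),\qquad\text{so that}\quad\sum_c\Lambda_c\le2k.$$

For even $j\ge ri$, the quantity $\|\Pi_tV_{jc}\|_F^2$ is a quadratic form in the signs of $w_{j\pm1}$. Its trace is at most $\Lambda_c/d$ and its norm is at most $1/d$. Hence $\Gamma_{(j,c)}(t)\le C(\Lambda_c+\theta)/N$ at every site.

Since $\min(1,a+b)^2\le2a+2b^2$ for $a,b\ge0$,

$$\sum_\alpha\min(1,\Gamma_\alpha(t))^2\le C\Big(\frac{Tk}N+\frac{Td\,\theta^2}{N^2}\Big)\le C(\omega^6+\omega^{-31})\le\omega^7.$$

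Thus $t\le\sigma_i$, and $\Pi_t$ is $i$-spread.

*Step 3: the rest of the chain.* For even $j\ge ri$, let $\pi_{jc}=1$ if $j$ is dense and $\pi_{jc}=\delta_{jc}/\rho$ if $j$ is sparse. Then $\sum_c\pi_{jc}\le2d$. By (5.14),

$$Q_{ri-1}(t)=\lambda^2\Big\|\sum_{j,c}\xi_{jc}\sqrt{\pi_{jc}}\,\Pi_tV_{jc}\Big\|_F^2.\tag{5.20}$$

Consider $\Theta=\sum_{j,c}\pi_{jc}\|\Pi_tV_{jc}\|_F^2$ as a single quadratic form in the signs of all odd nodes from $ri-1$ onward. By the trace and norm bounds of Step 2, its trace is at most $2Jk/(\rho d)\le C\omega^6$. Its norm is at most 4, because each odd node has two neighbors. Hence $\Theta\le C\theta$.

Choose the deleted set in the definition of $i$-spread to be the first admissible set in a fixed ordering. This choice depends only on $\Pi_t$, the odd nodes, and $\delta$. Split the sum in (5.20) into the dense terms, the retained sites, and the deleted sites.

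The squared norms of the first two parts are quadratic forms in the variables $\xi_{jc}$ with $j\ge ri$ even. Their traces are at most $\Theta$. Their norms are at most 9 and 54, respectively. By Lemma 5.3, each is at most $C\theta$. By (5.15), the third part has squared norm at most $9\omega^{25}/\rho=9\omega^{29}\le\theta$.

It follows that $Q_{ri-1}(t)\le C\lambda^2\theta\le\theta$, which completes the induction. ∎

### 5.5. Proof of Theorem 4.2.

The parameters of Proposition 5.2 satisfy $LD/\varepsilon^2=O(T\log^2d)$, which is at most $R$ for large $n$. Also $k=Tm\ge n^{1-\eta}R$ for large $n$.

Convert the output of the method into a feasible point $\hat x=(\hat z,\hat y)$. A feasible point is left unchanged, and an infeasible one is replaced by 0. A list of active bounds is replaced by the point with $\hat z_c=N^{-1/2}$ at the listed upper bounds and zeros elsewhere. By Proposition 5.2, on the event of Lemma 5.1 success implies $w_J^T\hat x\ge p/4$.

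On the other hand, $(w_J^T\hat x)^2$ is a rank one quadratic form in $(\xi_{Jc})_c$. On the same event its trace is

$$N^{-1}\sum_{c\in B_J}\hat z_c^2\le2/N.$$

Proposition 5.5 gives $Q_{J-1}(k)\le\theta$ with probability $1-o(1)$. By Lemma 5.3, with probability $1-o(1)$,

$$(w_J^T\hat x)^2\le C\theta/N=C\omega^{-66}.$$

Conditional on the event of Lemma 5.1, the probability of success is thus $o(1)$, uniformly in the seed. We average over the seed and then select a problem in that event on which the probability of success is at most the average. ∎

## 6. Methods that attain the bounds.

We now prove Proposition 4.3. By scaling, we may take $L=1$.

### 6.1. A randomized pattern search.

We combine random choice of coordinates [16] with extrapolation along a coordinate [13]. Set $\Delta=\varepsilon/(2\sqrt n)$, start from $x=0$, and repeat the following *probe*.

1. Choose $i\in\{1,\dots,n\}$ uniformly at random.
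2. For each sign, try the points $x\pm se_i$ for $s=\Delta,2\Delta,4\Delta,\dots$, as long as $s\le\varepsilon$. Stop doubling when the point is infeasible, in which case it is not evaluated, or when its value exceeds $f(x)-s^2/2$.
3. Move to the best point evaluated if it is better than $x$.

The iterates are feasible, lie on the lattice $\Delta\mathbf Z^n$, and are accepted on simple decrease. The test in step 2 governs only the extrapolation. If probes are grouped until one gives decrease or every coordinate has been tried, each group is an exploratory move in the sense of [11], with the coordinate directions as core pattern.

If $s\le|q_i(x)|$, the step of length $s$ along $\operatorname{sign}(q_i)e_i$ is feasible. It decreases $f$ by at least $|g_i|s-s^2/2\ge s^2/2$. A probe with $|q_i|\ge\Delta$ therefore gains at least $\min(q_i^2,\varepsilon^2)/8$. In particular, every coordinate can fail only at an $\varepsilon$-stationary point, so $\Delta$ need never be reduced.

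If $\|q(x)\|>\varepsilon$, then

$$\sum_{i:\,|q_i|\ge\Delta}\min(q_i^2,\varepsilon^2)\ge\tfrac34\varepsilon^2,$$

and the expected gain is at least $3\varepsilon^2/(32n)$. The expected number of probes made from such points is thus at most $11nR$. We stop after a number of probes drawn uniformly from $\{0,\dots,\lceil110nR\rceil-1\}$. The result is $\varepsilon$-stationary with probability at least $9/10$.

A probe that passes the test $j$ times in one direction gains at least $4^{j-1}\Delta^2/2\ge j\Delta^2/2$. The total number of passed tests is therefore at most $4D/\Delta^2=16nR$. Each probe makes at most two other evaluations, so the total is at most $1+236nR$. This proves (a).

### 6.2. Gradient projection with interpolated gradients.

The gradient of a quadratic at a feasible point is determined by $2n+1$ feasible values along the coordinate directions. The step $x\mapsto P(x-g(x))$ decreases $f$ by at least $\|q(x)\|^2/2$. Hence at most $2R+1$ gradients are needed, which proves (b).

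### 6.3. Problems without bounds.

A quadratic that is bounded below on $\mathbf R^n$ is convex, and $g(0)$ lies in the range of its Hessian. Moreover, $g(0)^T(\nabla^2f)^+g(0)\le2D$.

The classical Chebyshev construction [14] gives a polynomial $\pi$ of degree $k$ with $\pi(0)=1$ and $t\pi(t)^2\le(2k+1)^{-2}$ on $[0,1]$. From $k$ gradients we can form a point $x$ with $g(x)=\pi(\nabla^2f)g(0)$. Then $\|g(x)\|^2\le2D/(2k+1)^2$, so $k=O(\sqrt R)$ suffices. This proves (c). ∎

## 7. Conclusion.

In the ranges of Theorems 4.1 and 4.2, bounds raise the cost of finding an approximate stationary point of a quadratic from $O(n\sqrt R)$ function values to $\Theta(nR)$ for deterministic methods, and to at least $n^{1-o(1)}R$ for randomized ones. The coordinate directions, introduced in [11] to secure convergence, also suffice for a nearly optimal worst case guarantee in the second range. This holds for every class of objectives between the quadratics and the functions with Lipschitz gradient.

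The results also limit what can be hoped for in the identification question of [11]. We have not studied whether particular pattern searches land on the active constraints and stay there. We have shown that, in the same ranges, no method can name those constraints more cheaply than the bounds above, even when the solution is unique and nondegenerate.

Three gaps remain. The randomized bound loses a factor $n^\eta$, because the signal in our construction weakens at every layer. The exponents $1/3$ and $1/100$ have not been optimized. Some restriction on $R$ is necessary, since $O(n^2)$ values determine a quadratic, and we do not know whether the order is $n\min(n,R)$ throughout. Finally, our examples are nonconvex, as they must be, since accelerated gradient projection is faster on convex problems.
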